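# The Horizon Cost of Corrupted Trajectories for Off-Policy Evaluation and Learning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline reinforcement learning relies on logged trajectories, some of which may be faulty or forged. We determine how much harm an $\epsilon$ fraction of arbitrary trajectories can do in a Markov decision process (MDP) with horizon $H$, rewards in $[0,1]$, and marginalized density ratios at most $C$. Treating each stage separately gives error of order $CH^2\epsilon$. We show that, when the behavior policy is Markov, the large-sample minimax error is instead $\min\{H,CH^{3/2}\epsilon\}$, for both evaluation and learning. This holds up to universal constants whenever $H\ge\log^3(1/\epsilon)$. A polynomial-time algorithm attains it within a factor $\sqrt{\log(1/\epsilon)}$. The evaluation error returns to $CH^2\epsilon$ if the behavior policy has memory, or if the estimator sees only transition counts.

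**Keywords:** Offline reinforcement learning, Robust statistics, Markov decision processes, Minimax rates

## 1 Introduction

Corruption-robust offline reinforcement learning (RL) is the problem of evaluating and learning policies from a log that an adversary has partly rewritten (Zhang et al., 2022; Ye et al., 2023; Mandal et al., 2024). The natural unit of corruption is often a whole trajectory, such as a fake user or a patient with a faulty monitor. One bad trajectory contaminates every stage, so it matters how the damage grows with the horizon. Known upper and lower bounds disagree on this point.

In this paper, we find the exact power of the horizon under the usual assumption of bounded marginalized density ratios. Table 1 gives the results. With a Markov behavior policy, a corrupted fraction of order $1/(C\sqrt H)$ can be tolerated, and no more. Evaluation from transition counts breaks down already at order $1/(CH)$.

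| Behavior policy | Estimator | Error |
|---|---|---|
| History-dependent | Any | $\Theta(CH^2\epsilon)$ |
| Markov | Uses transition counts only | $\Theta(CH^2\epsilon)$ |
| Markov | Any | $\Theta(CH^{3/2}\epsilon)$ |
| Markov | Polynomial time | $O(CH^{3/2}\epsilon\sqrt{\log(1/\epsilon)})$ |

*Table 1: Large-sample evaluation error, capped at $H$. The last two rows also hold for learning. The third assumes $H\ge\log^3(1/\epsilon)$.*

Our starting point is an idea of Kallus and Uehara (2020). They showed that memorylessness lets one project a trajectory-level density ratio onto single transitions, which removes an exponential factor from the variance of off-policy evaluation. We apply this projection to a different ratio: that of the trajectories *erased by the adversary* to the logged law. The projections at different stages are orthogonal, both forward and backward in time. Hence the marginalized ratio varies little along trajectories. A covered policy then enters the heavily damaged part of the MDP with probability only $O(C\sqrt H\epsilon)$.

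The same orthogonality yields an algorithm, which we call two-way filtering. Trajectories that lie at many stages create correlations across stages, and these can be found by semidefinite programming.

Section 1.1 sets up the problem, Section 1.2 collects tools, and Section 1.3 reviews earlier work. Section 2 gives the minimax rates. Section 3 presents the algorithm and shows that transition counts are insufficient. All proofs are in Appendix B.

### 1.1 Problem Setup

An MDP has $S$ states, $A$ actions, an initial distribution, and kernels for $(r_t,s_{t+1})$ given $(s_t,a_t)$, for $t=1,\dots,H$. We take $r_t\in\{0,1\}$, since a reward in $[0,1]$ can be replaced by a Bernoulli draw with that mean. A Markov policy $\pi$ induces a trajectory law $P^\pi$ and has value $\rho^\pi=\mathrm E_\pi[\sum_t r_t]$.

An *instance* is an MDP together with a behavior policy $\pi^b$, and $P$ denotes its logged trajectory law. In the model $\mathcal M_{\rm Markov}$, the behavior policy is Markov. In $\mathcal M_{\rm hist}$, it may depend on the history. Our upper bounds do not require knowing it. A policy $\pi$ is *$C$-covered* if

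$$P^\pi(s_t=s,a_t=a)\le C\,P(s_t=s,a_t=a)\quad\text{for all }t,s,a.$$

**Assumption 1 (Trajectory corruption).** A sample of $n$ independent trajectories is drawn from $P$. An adversary inspects it and replaces at most $\epsilon n$ of them arbitrarily. The level $\epsilon$ is known and is below a small universal constant.

In *evaluation*, we are given a $C$-covered policy $\pi^e$, and the error is $|\hat\rho-\rho^{\pi^e}|$. In *learning*, we output $\hat\pi$, and the error is the maximum of $\rho^\pi-\rho^{\hat\pi}$ over $C$-covered $\pi$. The *minimax error* is the smallest error that can be guaranteed with probability $2/3$.

We view a trajectory as a path in a layered graph. The nodes are a root $o$, the states $(t,s)$, the pairs $(t,s,a)$, and a sink. Edges out of a pair record the reward $r(e)$ and the next state, or lead to the sink if $t=H$. Other edges have $r(e)=0$. States are *decision nodes*, while the root and the pairs are *chance nodes*. Every path has $L=2H+1$ edges, and the graph has $m\le4HS^2A$ edges. An edge $e$ runs from $e^-$ to $e^+$.

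For a measure $Z$ on paths, $|Z|$ is its mass and $Z[f]$ is the integral of $f$. We write $Z(v)$ and $Z(e)$ for the mass through a node or an edge. The forward and backward kernels at $v$ are

$$Z^\to_v(e)=\frac{Z(e)}{Z(v)}\ \ (e^-=v),\qquad Z^\gets_v(e)=\frac{Z(e)}{Z(v)}\ \ (e^+=v),$$

chosen arbitrarily if $Z(v)=0$. For an instance, we always take $P_v^\to$ at a chance node to be the MDP's kernel. Coverage implies $P^\pi(e)\le CP(e)$ for every edge.

We write $\Lambda=\log(1/\epsilon)$, and $\lesssim$ hides universal constants. Our upper bounds assume

$$n\ge c\,\frac{m+\log(1/\delta)}{\epsilon^2}\tag{1}$$

for a large universal constant $c$. For smaller $n$, one can increase $\epsilon$ until (1) holds.

### 1.2 Summary of Tools from Robust Estimation

The best error under contamination is governed by how far the estimand can move between two models at total variation (TV) distance $\epsilon$. Minimum distance estimators attain this modulus (Donoho and Liu, 1988; Devroye and Lugosi, 2001). Our main statistical task is to compute it.

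We use the standard Azuma, Bernstein and Pinsker inequalities, and three further facts.

First, over a class of events of VC dimension at most $m$, empirical probabilities are uniformly accurate to $O(\sqrt{(m+\log(1/\delta))/n})$ with probability $1-\delta$ (Devroye and Lugosi, 2001).

Second, for distributions $p,p'$, a function $\phi$ with values in $[0,1]$, and $0<\lambda\le1$,

$$|p'[\phi]-p[\phi]|\le \mathrm{KL}(p'\|p)/\lambda+\lambda\,\mathrm{var}_p(\phi).\tag{2}$$

This follows from the Donsker–Varadhan formula and $e^x\le1+x+x^2$ for $|x|\le1$.

Third, let $\|X\|_\square$ be the maximum of $u^\top X\phi$ over vectors with entries in $[-1,1]$. For symmetric $X$, semidefinite duality and Grothendieck's inequality (see Alon and Naor, 2006) give

$$\mathrm{sdp}(X):=\min\Big\{\sum_j y_j: X\preceq\mathrm{diag}(y)\Big\}\le2\|X\|_\square.\tag{3}$$

If $X$ has zero diagonal, every feasible $y$ is nonnegative. In that case $\phi^\top X\phi\le\mathrm{sdp}(X)$ whenever $\|\phi\|_\infty\le1$.

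### 1.3 Summary of Literature on Corruption-Robust RL

Zhang et al. (2022) study corrupted transitions in $d$-dimensional linear MDPs. They prove a lower bound $\Omega(Hd\epsilon)$ and, under the best uniform coverage, an upper bound $O(H^3d\epsilon)$. Later work treats general function classes (Ye et al., 2023), corrupted data sources (Chen et al., 2023), corrupted trajectory pairs with preference labels (Mandal et al., 2024), and sparse models (Tran et al., 2025). Their models and coverage conditions differ from ours.

In our setting, the benchmark is $CH^2\epsilon$, obtained by summing stagewise errors in the simulation lemma (Kearns and Singh, 2002). We know of no earlier guarantee that improves on this power of $H$ under marginalized coverage. The closest change-of-measure result is due to Jia et al. (2025). They use a Markov behavior policy to transfer second moments of additive functionals, at a cost of $CH^3$.

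A square-root gain is familiar in learning from untrusted batches of i.i.d. draws (Qiao and Valiant, 2018; Chen et al., 2020; Jain and Orlitsky, 2020). It also appears in the maximal variation of bounded martingales (Mertens and Zamir, 1977). Cheng et al. (2018) robustly learn Bayesian networks when every parent configuration is sufficiently likely. In our problem, the adversary may own all the data at many states, and the target policy may reach those states more often than the behavior policy does.

We borrow the analysis of deleted mass from Steinhardt et al. (2018), filtering from Diakonikolas et al. (2016), and the use of Grothendieck's inequality in a filter from Jain and Orlitsky (2020). Our filter scores come from a Grothendieck factorization (see Tropp, 2009). Pessimism over a set of models follows Uehara and Sun (2022), and capped occupancy ratios appear in Zhan et al. (2022).

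## 2 Minimax Error under Trajectory Corruption

### 2.1 History-Dependent Behavior Policies

We begin with the larger model, where the stagewise benchmark cannot be improved.

**Theorem 1 (Minimax error under $\mathcal M_{\rm hist}$).** *Let $C\ge4$, $H\ge2$, $S\ge3$ and $A\ge2$, and suppose (1) holds with $\delta=1/3$. The minimax evaluation error is of order $\min\{H,CH^2\epsilon\}$.*

**Remark 1.** The lower bound uses a mixture of just two deterministic Markov policies. A few trajectories supply all the information about one action, at every stage, and the adversary erases them.

### 2.2 Markov Behavior Policies

A memoryless behavior policy cannot concentrate information in this way. The next theorem makes this quantitative.

**Theorem 2 (Off-policy continuity).** *Consider two instances in $\mathcal M_{\rm Markov}$ whose logged laws satisfy $\mathrm{TV}(P,Q)\le\epsilon\le1/e$. If $\pi$ is $C$-covered in the first, then*

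$$\rho_P^\pi-\rho_Q^\pi\lesssim CH\epsilon\,(\sqrt H+\Lambda^{3/2}),\qquad \mathrm{TV}(P^\pi,Q^\pi)\lesssim C\epsilon\sqrt{H\Lambda}.$$

The bounds do not depend on $S$ or $A$. The two behavior policies may differ, and $\pi$ need not be covered in the second instance.

To obtain an estimator, let $\mathcal F$ be the class of events $\{\tau:\sum_{e\in\tau}\theta_e>0\}$ with $\theta\in\mathbb R^m$. Let $\mathcal Q$ contain the instances in $\mathcal M_{\rm Markov}$ that match the observed frequency of every event in $\mathcal F$ to within $2\epsilon$. Define $\underline\rho(\pi)=\min_{Q\in\mathcal Q}\rho_Q^\pi$.

**Corollary 3 (Upper bound under $\mathcal M_{\rm Markov}$).** *Under (1), with probability $1-\delta$, both the estimate $\underline\rho(\pi^e)$ and a policy maximizing $\underline\rho$ have error $O(CH\epsilon(\sqrt H+\Lambda^{3/2}))$. If the instance is known to lie in a finite class $\mathcal G\subset\mathcal M_{\rm Markov}$, the same error is attainable with $\log|\mathcal G|$ in place of $m$ in (1).*

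The factor $\sqrt H$ is necessary.

**Theorem 4 (Lower bound under $\mathcal M_{\rm Markov}$).** *Let $C\ge8$, $A\ge2$ and $S\ge130\sqrt H$, and let $H$ exceed a universal constant. For every $n$, the minimax errors of evaluation and of learning are both*

$$\Omega\big(\min\{H,CH^{3/2}\epsilon\}\big).$$

*This holds even if the behavior policy, the initial distribution and the rewards are known. For learning, it holds even if an optimal policy is $C$-covered.*

Under these conditions and (1), the minimax error is therefore $\Theta(\min\{H,CH^{3/2}\epsilon\})$ whenever $H\ge\Lambda^3$.

**Remark 2.** The hard instance is a corridor of length about $\sqrt H$, with logged mass $p$ at each position. The behavior policy diffuses, so only a fraction of order $p\sqrt H$ of its trajectories ever see the middle. The target policy walks straight through, and sends mass of order $CpH$ across the middle while remaining covered. The ratio of these two quantities is $C\sqrt H$.

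## 3 Polynomial-Time Estimation Using Two-Way Filtering

The estimator in Corollary 3 searches over all instances. We now replace this search by convex programs.

### 3.1 Two-Way Filtering

Let $K=(K_v)$ be a forward kernel and $\tau=(e_1,\dots,e_L)$ a path. Viewing each $K_v$ as a vector in $\mathbb R^m$, define

$$\xi^K_\ell=\mathbf 1_{e_\ell}-K_{e_\ell^-},\qquad \xi^K=\sum_\ell\xi^K_\ell,\qquad X^K=\sum_{\ell\ne\ell'}\xi_\ell^K(\xi_{\ell'}^K)^\top.$$

For a backward kernel, replace $e_\ell^-$ by $e_\ell^+$. The matrix $X^K$ has zero diagonal. Its mean is zero under a Markov law with kernel $K$.

For a measure $f$ on paths, define the *capped value* $J(f,C,\pi)$ by the linear program

$$\max_{d\ge0}\ \sum_e d(e)r(e)\quad\text{subject to}\quad d(e)\le Cf(e),\quad d(e)\le d(e^-)K_{e^-}(e).\tag{4}$$

Here $d(o)=1$, and $d(v)=\sum_{e^+=v}d(e)$ at other nodes. The kernel $K$ is $\pi$ at decision nodes and $f^\to$ at chance nodes. A feasible $d$ is the occupancy of a walk that follows $\pi$ but may halt early.

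Given the observed paths $\tau_1,\dots,\tau_n$, universal constants $c_1,c_2\ge1$, and $\omega=\sqrt{L\Lambda}$, the algorithm is as follows.

1. Set $w_i=1/n$. Throughout, let $R=\sum_iw_i\delta_{\tau_i}$.
2. For each of $K=R^\to$ and $K=R^\gets$:
   - (a) Find $T=\sum_it_i\delta_{\tau_i}$, with $0\le t_i\le w_i$ and $|T|\le(c_1+1)\epsilon$, that minimizes $\mathrm{sdp}((R-T)[X^K])$.
   - (b) Let $\Xi$ have one row $t_i\xi^K(\tau_i)^\top$ for each $t_i>0$. Compute $N=\mathrm{sdp}\begin{pmatrix}0&\Xi\\\Xi^\top&0\end{pmatrix}$. Write the minimizer as $y=(\alpha,\beta)$, with $\alpha$ indexed by the rows of $\Xi$.
   - (c) If $N>c_2\omega\epsilon$, subtract from $w$ the largest multiple of $\alpha$ that keeps it nonnegative, and restart Step 2.
3. Return $\hat J(\pi)=J(R,16C,\pi)$.

For learning, we maximize $\hat J$. This is a single linear program: replace the policy constraints in (4) by $\sum_{e^-=v}d(e)\le d(v)$, and take $\hat\pi$ proportional to the optimal $d$.

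**Theorem 5 (Guarantee for two-way filtering).** *There are universal $c_1,c_2$ such that the following holds under $\mathcal M_{\rm Markov}$ and (1), with probability $1-\delta$. The algorithm solves at most $4(n+1)$ semidefinite programs of size polynomial in $n$ and $m$. For some $\mathrm{err}\lesssim CH^{3/2}\epsilon\sqrt\Lambda$,*

$$\hat J(\pi)\le\rho^\pi+\mathrm{err}\ \text{ for all }\pi,\qquad \hat J(\pi)\ge\rho^\pi-\mathrm{err}\ \text{ for all $C$-covered }\pi.$$

*Hence the evaluation and learning errors are at most $2\,\mathrm{err}$.*

**Remark 3.** No mixing condition or lower bound on visitation probabilities is needed. Where corrupted data dominate, honest trajectories can look anomalous under $K$. For this reason, Step 2(a) only sets suspects aside. Step 2(b) then produces scores of which a constant fraction provably falls on corrupted trajectories.

### 3.2 The Suboptimality of Transition Counts

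Without corruption, the counts of $(t,s,a,r,s')$ are a sufficient statistic in $\mathcal M_{\rm Markov}$. Under corruption, reducing the data to these counts loses a factor $\sqrt H$.

**Theorem 6 (Count-based estimators).** *Let $C\ge4$, $H\ge2$, $S\ge3$ and $A\ge2$. For all sufficiently large $n$, the minimax evaluation error over $\mathcal M_{\rm Markov}$, among estimators that depend only on transition counts, is of order $\min\{H,CH^2\epsilon\}$.*

## 4 Conclusions

With a Markov behavior policy, corrupted trajectories cost $CH^{3/2}\epsilon$ in both evaluation and learning. This rate is attainable in polynomial time up to a factor $\sqrt{\log(1/\epsilon)}$. For evaluation, the gain over the stagewise rate requires both memoryless logging and an estimator that keeps trajectories intact.

We have not optimized the sample size in (1), or determined the logarithmic factors when $H<\log^3(1/\epsilon)$. The rates with fewer than order $\sqrt H$ states, and under feature-based coverage, are also not settled here.

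## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $L$, $m$ | Edges per path, edges in the graph |
| $\Lambda$, $\omega$ | $\log(1/\epsilon)$, $\sqrt{L\Lambda}$ |
| Site | A node or an edge |
| $P_n$ | Empirical law of the sample before corruption |
| $Z^\to$, $Z^\gets$ | Forward and backward kernels of $Z$ |
| $J(f,C,\pi)$ | Capped value (4) |

Sums involving forward kernels omit the sink. Sums involving backward kernels omit the root.

## Appendix B: Proofs

### B.1 Preliminaries

The first lemma projects the density ratio of a small submeasure onto single transitions.

**Lemma 7 (Marginalizing erased mass).** *Let $P$ be a Markov law, and let $0\le Z\le P$ with $|Z|\le\epsilon\le1/e$. For each site $x$, put $z(x)=Z(x)/P(x)$, or $1$ if $P(x)=0$. Then*

$$\sum_eP(e)\big(z(e)-z(e^-)\big)^2\le\epsilon,\tag{5}$$

$$\sum_vZ(v)\,\mathrm{KL}(Z_v^\to\|P_v^\to)\le\epsilon\Lambda,\tag{6}$$

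$$\sum_eP(e)|z(e)-z(e^-)|=\sum_vZ(v)\|Z_v^\to-P_v^\to\|_1\le\sqrt2\,\omega\epsilon.\tag{7}$$

*The same bounds hold with $e^+$ and the backward kernels.*

*Proof.* Let $\zeta=dZ/dP\in[0,1]$. Then $z(x)$ is the mean of $\zeta$ given that the path passes through $x$. By the Markov property, the variables $D_\ell=z(e_\ell)-z(e_\ell^-)$ are martingale differences, hence orthogonal. They also satisfy $P[\zeta D_\ell]=P[D_\ell^2]$. Bessel's inequality gives $\sum_\ell P[D_\ell^2]\le P[\zeta^2]\le\epsilon$, which is (5).

For $Z\neq0$, we have $\mathrm{KL}(Z/|Z|\,\|\,P)\le\log(1/|Z|)$. Expand the left side by the chain rule. The conditional law under $P$ depends only on the current node. By convexity, averaging over the histories leading to each node can therefore only decrease the sum. Multiplying by $|Z|$ gives (6), since $x\log(1/x)$ increases on $(0,1/e]$.

Pinsker's inequality, Cauchy–Schwarz and $\sum_vZ(v)=L|Z|$ give (7). Finally, the time reversal of a Markov law is Markov. ∎

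The second lemma applies to arbitrary measures on paths. Define the symmetric quantity

$$\Gamma(f,g)=\sum_v\min\{f(v),g(v)\}\big(\|f_v^\to-g_v^\to\|_1+\|f_v^\gets-g_v^\gets\|_1\big).$$

**Lemma 8 (Transfer of capped values).** *If $|g|\ge|f|/2>0$, then for every $\pi$,*

$$J(g,4C,\pi)\ge J(f,C,\pi)-4CH\,\Gamma(f,g).$$

*Proof.* Write $\Gamma=\Gamma(f,g)$. On sites with $f>0$, put $u=\min\{1,g/f\}$. For an edge $e$ from $v$ to $v'$ with $f(e)>0$,

$$f(e)\big(u(v)-u(e)\big)\le\min\{f(v),g(v)\}\big(f_v^\to(e)-g_v^\to(e)\big)_+,$$

$$f(e)\big(u(e)-u(v')\big)\le\min\{f(v'),g(v')\}\big(g_{v'}^\gets(e)-f_{v'}^\gets(e)\big)_+.$$

The first holds because $f(e)u(e)=\min\{f(e),g(e)\}$ is at least $\min\{f(v),g(v)\}\min\{f_v^\to(e),g_v^\to(e)\}$. The second is trivial if $u(v')=1$. Otherwise its left side is at most $g(e)-g(v')f^\gets_{v'}(e)$.

Summing gives $\sum_ef(e)(u(e^-)-u(e^+))_+\le\Gamma/2$. By averaging over $\kappa\in[1/4,1/2)$, there is a node set $U=\{v:u(v)>\kappa\}$ whose outgoing edges have total $f$-mass at most $2\Gamma$. It contains the root, and $f(v)\le4g(v)$ on it.

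Let $d$ attain $J(f,C,\pi)$. It is the occupancy of a walk that takes $e$ with probability $d(e)/d(e^-)$ and otherwise halts. Modify the walk so that it halts instead of leaving $U$. Before any other edge $e$ out of $v\in U$, let it also halt with probability $(1-g_v^\to(e)/f_v^\to(e))_+$.

The new occupancy $d'\le d$ satisfies the kernel constraints for $g$. It also satisfies $d'(e)\le Cf(v)g_v^\to(e)\le4Cg(e)$. The probability of an added halt is at most

$$2C\Gamma+\frac C2\sum_{v\in U}f(v)\|f_v^\to-g_v^\to\|_1\le4C\Gamma,$$

and each added halt loses at most $H$ reward. ∎

For an instance in either model, induction over layers shows that every $d$ feasible for $J(P,C,\pi)$ satisfies $d\le P^\pi$. Hence

$$J(P,C,\pi)\le\rho^\pi,\quad\text{with equality if $\pi$ is $C$-covered.}\tag{8}$$

**The erasure argument.** Suppose the logged laws of a family of instances agree outside an event $E$ of probability at most $\epsilon/10$. Replacing every sampled path in $E$ by one fixed path gives an *erased sample*, whose law is the same throughout the family. By Markov's inequality, the adversary can afford this with probability at least $0.9$. If two of the instances have values differing by $\Delta$, every estimator thus has error at least $\Delta/2$ with probability at least $0.4$ on one of them.

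### B.2 Proofs of the Main Results

**Proof of Theorem 1.**

*Upper bound.* Let $R$ be the observed empirical law. Hoeffding's inequality and a union bound over sign vectors in $\{\pm1\}^m$ give $\sum_e|P_n(e)-P(e)|\le L\epsilon$ with probability $1-\delta$. Then $\sum_e|R(e)-P(e)|\le3L\epsilon$. The triangle inequality at each node gives

$$\Gamma(P,R)\le4\sum_e|R(e)-P(e)|\le12L\epsilon.$$

Apply Lemma 8 from $P$ to $R$ and from $R$ to $P$. By (8), the estimate $J(R,4C,\pi^e)$ has error $O(CH^2\epsilon)$.

*Lower bound.* Take three states $x,g_0,g_1$, a uniform initial distribution, and reward $1$ exactly in $g_0$. The action *stay* keeps the state. In MDP $j\in\{0,1\}$, the action *move* sends $x$ to $g_j$ and sends both $g_0$ and $g_1$ to $x$.

Let $\eta=\min\{\epsilon/10,1/(CH)\}$. The target policy moves from $x$ with probability $C\eta$ and otherwise stays. Its two values differ by

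$$\frac13\sum_{t=1}^H\big(1-(1-C\eta)^{t-1}\big)\gtrsim C\eta H^2.\tag{9}$$

The behavior policy always moves with probability $\eta$, and otherwise always stays. At every stage, each stay pair has logged probability at least $1/4$, and $(x,\text{move})$ has logged probability at least $\eta/3$. So the target is $C$-covered. Apply the erasure argument to the moving trajectories. ∎

**Proof of Theorem 2.** Let $W=\min\{P,Q\}$ pathwise, $Z=P-W$ and $Z'=Q-W$. Lemma 7 applies to $(P,Z)$ and $(Q,Z')$, with marginalized ratios $z$ and $z'$.

*Step 1: the policy rarely reaches damaged sites.* For $\kappa\in[1/2,3/4]$, call a site *intact* if $\max\{z,z'\}\le\kappa$ there. The root is intact, and $P,Q\le4W$ at intact sites. Run $\pi$ in the first MDP, and stop at the first site that is not intact. Let $p_{\rm stop}$ be the probability of stopping.

A stop occurs between two consecutive sites, namely an edge $e$ and one of its endpoints $v$. If $z$ crosses $\kappa$ there, the probability of this stop is at most $CP(e)$. Otherwise $z'$ crosses $\kappa$ and $z(e)\le\kappa$, so the probability is at most $CP(e)\le4CW(e)\le4CQ(e)$.

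For uniformly random $\kappa$, the chance that $z$ crosses it between $e$ and $v$ is at most

$$4|z(e)-z(v)|\,\mathbf 1\{\max(z(e),z(v))>1/2\}.$$

The indicator is at most $2(z(e)+z(v))$, whose $P(e)$-weighted sum over all pairs $(e,v)$ is at most $8L\epsilon$. By Cauchy–Schwarz and (5) in both directions, the weighted sum of crossing chances is at most $4\sqrt{2\epsilon\cdot8L\epsilon}=16\epsilon\sqrt L$. The same holds for $z'$ with weights $Q(e)$. We can therefore fix $\kappa$ such that

$$p_{\rm stop}\le80\,C\epsilon\sqrt L.\tag{10}$$

Let $d(x)$ be the probability of passing through $x$ without being stopped. It vanishes off intact sites, and $d\le4CW$.

*Step 2: comparing kernels.* At each intact node,

$$W(v)(P_v^\to-Q_v^\to)=Z(v)(Z_v^\to-P_v^\to)-Z'(v)(Z_v'^\to-Q_v^\to).\tag{11}$$

With (7), this gives

$$\Delta:=\sum_{v\text{ chance}}d(v)\|P_v^\to-Q_v^\to\|_1\lesssim C\omega\epsilon.$$

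Coupling the two MDPs step by step gives $\mathrm{TV}(P^\pi,Q^\pi)\le p_{\rm stop}+\Delta/2$. This proves the second claim.

Let $V(v)\in[0,1]$ be the reward-to-go of $\pi$ in the second MDP, divided by $H$. Put $\phi(e)=r(e)/H+V(e^+)\in[0,1]$. Unrolling the difference of the two Bellman recursions until the stop gives

$$\frac{\rho_P^\pi-\rho_Q^\pi}{H}\le p_{\rm stop}+\sum_{v\text{ chance}}d(v)(P_v^\to-Q_v^\to)[\phi].\tag{12}$$

Let $K$ be the forward kernel of $\pi$ in the first MDP, and define

$$\sigma^2(v)=K_v[(\phi-V(v))^2],\qquad \bar z=\frac{z+z'}2,\qquad Y=\sum_vd(v)\bar z(v)\sigma^2(v).$$

At chance nodes, the variance of $\phi$ is at most $\sigma^2(v)$ under $P_v^\to$. Under $Q_v^\to$, it is at most $\sigma^2(v)+\|P_v^\to-Q_v^\to\|_1$. At intact nodes, $Z/W\le4z$ and $Z'/W\le4z'$. Insert (11) into (12), apply (2) to each term, and use (6). For every $0<\lambda\le1$, we obtain

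$$\frac{\rho_P^\pi-\rho_Q^\pi}{H}\le p_{\rm stop}+\frac{8C\epsilon\Lambda}{\lambda}+\lambda(8Y+4\Delta).\tag{13}$$

*Step 3: a weighted law of total variance.* The function $\Psi(x)=2x-x^2$ increases from $0$ to $1$ on $[0,1]$. For an edge $e$ out of $v$,

$$\Psi(V(e^+))\le\Psi(\phi(e))=\Psi(V(v))+2(1-V(v))(\phi(e)-V(v))-(\phi(e)-V(v))^2.$$

Averaging under $K_v$ gives

$$\sigma^2(v)\le\Psi(V(v))-\sum_{e^-=v}K_v(e)\Psi(V(e^+))+2|K_v[\phi]-V(v)|.$$

The last term vanishes at decision nodes and is at most $\|P_v^\to-Q_v^\to\|_1$ at chance nodes. Multiply by $d(v)\bar z(v)$ and sum over $v$. Since $d(e)\le d(e^-)K_{e^-}(e)$, and $d(v)\le\sum_{e^+=v}d(e)$ for $v\ne o$,

$$Y\le\bar z(o)+\sum_ed(e)|\bar z(e^+)-\bar z(e^-)|+\Delta\lesssim C\omega\epsilon.$$

The last step uses $\bar z(o)\le\epsilon$, the bound $d(e)\le4C\min\{P(e),Q(e)\}$, and (7) in both directions. Taking $\lambda=\Lambda^{-1/2}$ in (13) and using (10) proves the first claim. ∎

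**Proof of Corollary 3.** The class $\mathcal F$ has VC dimension at most $m$. By (1), with probability $1-\delta$, the observed frequencies are within $2\epsilon$ of $P$ on all of $\mathcal F$. The true instance then lies in $\mathcal Q$, and every $Q\in\mathcal Q$ is within $4\epsilon$ of $P$ on $\mathcal F$.

For two Markov laws, take

$$\theta_e=\log\frac{\max\{P^\to_{e^-}(e),t\}}{\max\{Q^\to_{e^-}(e),t\}}$$

with $t>0$ small. The resulting event contains $\{P>Q\}$ and is disjoint from $\{P<Q\}$, so it attains their TV distance. Hence $\mathrm{TV}(P,Q)\le4\epsilon$ on $\mathcal Q$.

It follows that $\underline\rho(\pi)\le\rho^\pi$ for every $\pi$, while Theorem 2 bounds $\rho^\pi-\underline\rho(\pi)$ for covered $\pi$. Both guarantees follow.

For a finite class, restrict $\mathcal Q$ to $\mathcal G$ and replace $\mathcal F$ by the at most $|\mathcal G|^2$ events $\{Q>Q'\}$. Hoeffding's inequality and a union bound then replace the VC bound. ∎

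**Proof of Theorem 4.**

*Construction.* Set

$$k=\lceil20\sqrt H\rceil,\quad p=\min\Big\{\frac{\epsilon}{60k},\frac1{CH}\Big\},\quad h=\frac{1-6kp}{4}\ge\frac15,\quad\gamma=\frac{Cp}{2h}\le\frac{2.5}{H}.$$

Assume $H$ is large enough that $3k\le H/4$. Take two corridors, each with positions $0,\dots,3k+1$. This uses $6k+4\le130\sqrt H$ states. Call the four endpoints *hubs*. The initial distribution puts mass $h$ on each hub and $p$ on each other position. The reward is $1$ at the right hub of the first corridor and $0$ elsewhere. Any extra states are unreachable, and any extra actions copy action $0$.

At a hub, action $0$ stays. Action $1$ enters the adjacent position with probability $\gamma$ and otherwise stays. The behavior policy takes action $1$ there with probability $1/C$. At other positions, one action moves right and the other moves left, and the behavior policy is uniform.

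Let $I$ consist of positions $k+1,\dots,2k$ in both corridors. Outside $I$, action $1$ moves right. Instances differ only inside $I$, in two ways:

- The action that moves right from $s\in I$ at time $t$ is a label $\theta_{t,s}\in\{0,1\}$.
- If a bit $j$ equals $1$, moves between positions $k+1$ and $k+2$ also switch corridors.

Since $h\gamma/C=p/2$, the logged state process is stationary and reversible in every instance.

Let $\pi^*$ take action $1$ at the first left hub, stay at the other hubs, and move right elsewhere. Its density ratio at the first left hub is at most $C$. At interior positions, its mass is at most $\max\{p,h\gamma\}=Cp/2$, against logged state-action mass $p/2$. At the other hubs, its ratio is at most $1/(h(1-1/C))\le8$. So $\pi^*$ is $C$-covered.

When $j=0$, the policy $\pi^*$ is optimal from every state. From the first left hub, it earns at least $H/2$ if it leaves within $H/4$ steps. Its value from that hub is therefore at least

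$$\frac H2\big(1-(1-\gamma)^{\lfloor H/4\rfloor}\big)\ge0.075\,\gamma H^2.\tag{14}$$

*Few logged trajectories visit $I$.* The probability of starting in $I$ is $2kp$. By reversibility, the probability of first visiting $I$ at time $t+1$ equals

$$P(s_1\in I;\ s_2,\dots,s_{t+1}\notin I)=2p\,q_t,$$

where $q_t$ is the probability that the walk started next to $I$ avoids it for $t-1$ steps. Let $\tau_0$ be the time at which that walk first reaches $I$ or a hub. By gambler's ruin, it reaches the hub first with probability $1/(k+1)$, and $\mathrm E[\tau_0]=k$. Thus $q_t\le1/k+\Pr(\tau_0\ge t)$, and

$$P(\text{visit }I)\le2kp+2p(H/k+k)\le6kp\le\epsilon/10.$$

The erasure argument therefore applies to the whole family.

*Evaluation.* Fix $\theta\equiv1$, so that $\pi^*$ is one known policy, and compare $j=0$ with $j=1$. Mass starting at the first left hub earns reward only when $j=0$. All other initial mass contributes equally in the two instances, by symmetry of the corridors. By (14), the values differ by at least

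$$0.075\,h\gamma H^2\gtrsim CpH^2\gtrsim\min\{H,CH^{3/2}\epsilon\}.$$

*Learning.* Fix $j=0$, and draw the labels independently and uniformly. The policy computed from the erased sample is independent of $\theta$. Averaged over $\theta$, its successive moves from within $I$ are independent fair signs, because each label is encountered at most once.

Starting at the first left hub, this policy leaves with probability at most $\gamma H$. To then cross $I$, the partial sums of at most $H$ fair signs must rise by $k$ over some interval. By Kolmogorov's maximal inequality, this has probability at most $4H/k^2\le0.01$. Its value from that hub thus has mean at most $0.01\gamma H^2$. It is at most $0.05\gamma H^2$ with probability at least $0.8$.

From every other initial state, the policy does no better than $\pi^*$. By (14), its error is then at least $0.025\,h\gamma H^2$. Allowing for the probability $0.1$ that erasure fails, some $\theta$ forces this error with probability at least $0.7$. ∎

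For Theorem 5, we first record the properties of the uncorrupted sample that we need. Fix a time direction, and write $\xi^P,X^P$ for the quantities built from the true kernel in that direction. For $\phi\in[-1,1]^m$, put

$$M_\phi=\phi^\top\xi^P,\qquad E_\phi=(M_\phi^2-8\omega^2)_+,$$

so that $|M_\phi|\le3\omega+\sqrt{E_\phi}$.

**Lemma 9 (Regularity of the uncorrupted sample).** *Under (1), with probability $1-\delta$, the following hold in both directions, for all $\phi,\psi\in[-1,1]^m$ and $\eta\ge\epsilon$:*

*(a) $P_n[E_\phi]\lesssim\omega^2\epsilon$.*

*(b) If $0\le Z\le P_n$ and $|Z|\le\eta$, then $Z[|M_\phi|]\lesssim\omega\eta$.*

*(c) If $0\le W\le P_n$ and $|W|\ge1-\eta$, then $|W[M_\phi]|\lesssim\omega\eta$ and $|W[\phi^\top X^P\psi]|\lesssim\omega^2\eta$.*

*Proof.* Under $P$, the variable $M_\phi$ is a sum of $L$ martingale differences bounded by $2$. Hence $P(|M_\phi|>x)\le2e^{-x^2/(8L)}$, which gives $P[E_\phi]\le16L\epsilon$. The variable $\phi^\top X^P\psi$ has mean zero and differs from $M_\phi M_\psi$ by at most $4L$.

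So $M_\phi/\sqrt L$, $E_\phi/L$ and $\phi^\top X^P\psi/L$ are subexponential with universal constants. By Bernstein's inequality and a union bound over $4^m$ pairs of sign vectors, their empirical means are all within $\epsilon$ of their expectations. Convexity in each argument extends the resulting bounds to the cube. This proves (a), and (c) for $W=P_n$.

By (a), $Z[M_\phi^2]\le8\omega^2\eta+P_n[E_\phi]\lesssim\omega^2\eta$. Cauchy–Schwarz gives (b), and also $|Z[\phi^\top X^P\psi]|\lesssim\omega^2\eta$. Taking $Z=P_n-W$ proves (c). ∎

**Proof of Theorem 5.** Work on the event of Lemma 9. Split the current weights as $R=W+B$, into uncorrupted and corrupted indices. Then $W\le P_n$ and $|B|\le\epsilon$.

We show by induction that, in each update, at least $1/576$ of the removed weight is corrupted. The induction hypothesis implies $|W|\ge1-577\epsilon$. We treat the forward direction, since the backward one is identical. Until $c_1$ is fixed, hidden constants do not depend on it.

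Define

$$G(\tau)=\sum_{\ell}\|K_{e_\ell^-}-P^\to_{e_\ell^-}\|_1,\qquad x=W[G].$$

Write $\phi^\top\xi^K=M_\phi+D_\phi$. Then $|D_\phi|\le G$, and $D_\phi=G$ when $\phi$ is the sign vector of $P^\to-K$. Since $R[\xi^K]=0$, Lemma 9(c) gives

$$\|B[\xi^K]\|_1=\|W[\xi^K]\|_1=x+O(\omega\epsilon).\tag{15}$$

Expand $\phi^\top X^K\psi$ as a product of sums minus its same-stage terms. Those terms change by at most $6G$ when $P^\to$ is replaced by $K$. Therefore

$$|\phi^\top(X^K-X^P)\psi|\le G(|M_\phi|+|M_\psi|)+G^2+6G\lesssim\omega G+G^2+E_\phi+E_\psi,\tag{16}$$

$$\phi^\top(X^K-X^P)\phi\ge2M_\phi D_\phi+D_\phi^2-6G\ge-12\omega G-E_\phi.\tag{17}$$

*Step 1: the program in Step 2(a) has small value.* Put

$$U=c_1\omega^2\epsilon+\frac{x^2}{c_1\epsilon},$$

and note that $\omega x\le U$. One feasible $T$ consists of $B$ and the part of $W$ on which $G>x/(c_1\epsilon)$. Indeed, that part has mass at most $c_1\epsilon$ by Markov's inequality.

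The remainder $W_0$ satisfies $W_0[G^2]\le x^2/(c_1\epsilon)$. Lemma 9 and (16) give $\|W_0[X^K]\|_\square\lesssim U$. By (3), the optimal value is $O(U)$.

*Step 2: $T$ captures much of the corrupted residual.* For the optimal $T$, write $R-T=W_1+B_1$ and $T=W_T+B_T$. Lemma 9 and (17) give $W_1[\phi^\top X^K\phi]\ge-O(U)$. Combined with Step 1, this shows that for every $\phi$ in the cube,

$$B_1[(\phi^\top\xi^K)^2]\le B_1[\phi^\top X^K\phi]+4L\epsilon\lesssim U.$$

By Cauchy–Schwarz,

$$\|B_1[\xi^K]\|_1\lesssim\sqrt{\epsilon U}\le\sqrt{c_1}\,\omega\epsilon+x/\sqrt{c_1}.$$

Fix $c_1$ so large that the last term, with its hidden constant, is at most $x/2$. Let $\Xi_B$ and $\Xi_W$ be the corrupted and uncorrupted rows of $\Xi$. By (15),

$$\|\Xi_B\|_\square\ge\|B_T[\xi^K]\|_1\ge x/2-O(\omega\epsilon).\tag{18}$$

*Step 3: each update removes enough corrupted weight.* By Lemma 9(b) and (18),

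$$\|\Xi_W\|_\square\le\max_\phi W_T[|M_\phi|+G]\le x+O(\omega\epsilon)\le2\|\Xi_B\|_\square+O(\omega\epsilon).$$

Hence (3) gives

$$N\le4\|\Xi\|_\square\le12\|\Xi_B\|_\square+c_3\omega\epsilon$$

for a universal constant $c_3$. Set $c_2=2c_3$. Whenever an update occurs, we then have $N\le24\|\Xi_B\|_\square$.

The semidefinite constraint says that $2u^\top\Xi\phi\le\sum_i\alpha_iu_i^2+\sum_e\beta_e\phi_e^2$ for all $u,\phi$. Restrict $u$ to corrupted rows and optimize the relative scaling of $u$ and $\phi$. Writing $\alpha_B$ for the sum of $\alpha_i$ over those rows, we get

$$\|\Xi_B\|_\square\le\sqrt{\alpha_BN}\le N.\tag{19}$$

At an update, it follows that $\alpha_B\ge N/576\ge\sum_i\alpha_i/576$. This completes the induction. Each update sets a positive weight to zero, so there are at most $n$ updates.

*Step 4: accuracy at termination.* When the algorithm stops, $N\le c_2\omega\epsilon$ in both directions. By (18) and (19), $x\lesssim\omega\epsilon$ in both directions.

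For any forward kernel $K'$, we have $\|W[\xi^{K'}]\|_1=\sum_vW(v)\|W_v^\to-K'_v\|_1$, and likewise backward. Thus (15) and Lemma 9(c) give

$$\Gamma(W,R)+\Gamma(W,P)\lesssim\omega\epsilon.$$

For small $\epsilon$, the measures $P,W,R$ all have mass in $[1/2,1]$. Apply Lemma 8 along $P\to W\to R$, and then along $R\to W\to P$:

$$J(P,C,\pi)-O(CH\omega\epsilon)\le J(R,16C,\pi)\le J(P,256C,\pi)+O(CH\omega\epsilon).$$

Equation (8) and $\omega\lesssim\sqrt{H\Lambda}$ finish the proof. ∎

**Proof of Theorem 6.** The estimator in the proof of Theorem 1 uses only counts, which gives the upper bound.

For the lower bound, use the two MDPs, the target policy and the number $\eta$ from that proof. In MDP $j$, let the behavior policy move with probability $\eta$ at $x$ and at $g_j$, and always stay at $g_{1-j}$. This policy is Markov and preserves the uniform distribution, so the target is $C$-covered. Let $P_j$ be the logged law.

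Let $N_j$ put mass $\eta/3$ on each of three paths: the two that alternate between $x$ and $g_{1-j}$, and the one that stays at $g_j$. Under $P_j+N_j$, the masses at every stage are:

- $\eta/3$ for each of the four moves $x\to g_0$, $x\to g_1$, $g_0\to x$ and $g_1\to x$;
- $(1-\eta)/3$ for staying at $x$;
- $1/3$ for staying at each of $g_0$ and $g_1$.

Thus $F(e)=(P_j(e)+N_j(e))/(1+\eta)$ does not depend on $j$. Fix a list of $n$ paths whose edge counts are $nF(e)+o(n)$.

The adversary deletes the first $\lfloor\epsilon n\rfloor$ sampled paths. Since $1-\epsilon<1/(1+\eta)$, with probability tending to one, every remaining edge count is at most its count in the fixed list. The deficit is a nonnegative integer flow of value $\lfloor\epsilon n\rfloor$ from the root to the sink. It decomposes into that many paths, which the adversary inserts.

The observed counts are then identical in the two instances. By (9), every count-based estimator has error $\Omega(C\eta H^2)$ with probability at least $1/2-o(1)$ on one of them. ∎
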